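\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\slc}{\mathfrak{sl}_2(\mathbb C)}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{sublemma}{Sublemma}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
We show that the flow of a controlled differential equation whose vector fields are random one-hidden-layer tanh or logistic networks determines the entire signature of the driving path. With three hidden units per state coordinate and input channel, this holds almost surely, for all continuous paths of bounded variation at once, and in every state dimension, including dimension one. Earlier reconstruction results recover only finitely many signature levels. The proof rests on a uniqueness theorem for $2\times2$ matrix developments, which also shows that independent copies of a two-neuron randomized signature determine the signature.
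\end{abstract}

\title{On the Injectivity of Randomized Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
\label{sec:intro}

Many models for sequential data summarize an input path $X:[0,1]\to\R^d$ by the terminal state of a \emph{controlled differential equation}
\begin{equation}\label{eq:cde}
dY_t=\sum_{i=1}^d V_i(Y_t)\,dX^i_t,\qquad Y_0=y\in\R^n,
\end{equation}
whose vector fields are neural networks~\cite{KMFL}. When the weights are drawn at random and left untrained, the resulting features are called a \emph{randomized signature}~\cite{CGGOT,AGTZ,Comp}. They serve as a low-dimensional substitute for the signature $S(X)$, the family of all iterated integrals of $X$, which determines the path up to reparametrization and retraced pieces~\cite{HL}. The basic question is whether this substitution loses information, that is, whether the flow $\Phi_X:y\mapsto Y_1$ determines $S(X)$.

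Most guarantees for these models let the state dimension grow. This is true of the random projection estimates in~\cite{CGGOT}, the kernel limits in~\cite{MLS}, and the universality theorem in~\cite{BGW}. In fixed dimension, Akyildirim, Gambara, Teichmann and Zhou~\cite{AGTZ} proposed that the flow carries the same information as the signature, arguing through linear independence of the differential operators $V_{i_1}\cdots V_{i_m}$. For $d\ge2$ this independence cannot hold at every level $m$, since vector fields on $\R^n$ satisfy polynomial identities~\cite{Raz}. Gl\"uckstad, Muca Cirone and Teichmann~\cite{GMT} then asked how much of the signature can be reconstructed from~\eqref{eq:cde} with random vector fields. For neural vector fields of depth two they recover a number of coordinates that is exponential in $n$, which corresponds to a number of levels linear in $n$. This is the strongest result we know of.

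We show that \emph{every} level is determined, already when $n=1$. One hidden layer with $3nd$ tanh or logistic units is enough, and a single draw of the weights works for all paths simultaneously. The result applies in particular to the usual randomized signature when each input channel is supplied three times. It follows that finitely many runs of one fixed scalar equation approximate any signature coordinate, and that $2md+1$ runs determine the signature of a time series with $m$ increments.

Our second result concerns linear equations, whose solutions are called developments and are also used as trainable features~\cite{LLN}. Developments of all matrix sizes together determine the signature~\cite{CL}. Developments of a fixed size have been used to recover the length or shape of a path under additional regularity assumptions~\cite{HL,LX,BG}, and $C^1$ loops can be distinguished using one semisimple group if all smooth connections are allowed~\cite{Tlas}. We prove that constant $2\times2$ matrices suffice for all paths of bounded variation. This strengthens the uniqueness theorem of Hambly and Lyons~\cite{HL}.

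The proof has two parts. In the first, the Riccati equation satisfied by the activation turns~\eqref{eq:cde} into a polynomial system in which the biases are initial conditions. An expansion at infinity shows that the flow for one bias determines the flow for the others, and suitable complex biases produce every $2\times2$ development. In the second, the Titchmarsh--Lions convolution theorem gives a valuation on the entries of the development, viewed as functions of the matrices. This valuation places the path in a tree.

\section{Randomized Signatures: An Injectivity Problem}
\label{sec:problem}

By a \emph{path} we mean a continuous map $X:[0,1]\to\R^d$ of bounded variation with $X_0=0$.

\begin{definition}
The \emph{signature} $S(X)$ is the family of numbers
\[
S^{i_1\dots i_m}(X):=\int_{0<t_1<\dots<t_m<1}dX^{i_1}_{t_1}\cdots dX^{i_m}_{t_m},
\qquad m\ge1,\quad i_1,\dots,i_m\in\{1,\dots,d\}.
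\]
The integer $m$ is the \emph{level}. The signature is \emph{trivial} if all these numbers vanish.
\end{definition}

Signatures and flows are unchanged by reparametrization, so in proofs we take paths to be Lipschitz. Let $X*\overleftarrow{X'}$ denote $X$ followed by the reversal of $X'$. By Chen's identity, $S(X)=S(X')$ if and only if $X*\overleftarrow{X'}$ has trivial signature. The flow of this concatenation is $\Phi_{X'}^{-1}\circ\Phi_X$. See~\cite{FV} for these facts.

Except in Theorem~\ref{thm:draws}, the activation $\sigma$ is either $\tanh z$ or $1/(1+e^{-z})$, applied entrywise. Thus
\begin{equation}\label{eq:riccati}
\sigma'=P(\sigma),\qquad\text{where } P(u)=1-u^2\ \text{ or }\ P(u)=u-u^2,
\end{equation}
and the range of $\sigma$ is the open interval $I$ between the roots of $P$. In both cases $0\in\overline I$.

\begin{definition}
A \emph{neural system} with state dimension $n$ and $H$ hidden units is an equation~\eqref{eq:cde} with
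\begin{equation}\label{eq:neural}
V_i(y)=C_i\,\sigma(Ay+b),\qquad A\in\R^{H\times n},\quad b\in\R^H,\quad C_i\in\R^{n\times H}.
\end{equation}
We call $A,C_1,\dots,C_d$ the \emph{weights} and $b$ the \emph{bias}.
\end{definition}

These vector fields are bounded, Lipschitz and real-analytic, so $\Phi_X$ is a real-analytic diffeomorphism of $\R^n$. The randomized signature of~\cite{AGTZ,Comp,GMT} is the special case
\begin{equation}\label{eq:rs}
V_i(y)=\sigma(A_iy+b_i),\qquad A_i\in\R^{n\times n},\quad b_i\in\R^n.
\end{equation}
If such a model has $3d$ channels and is driven by $(X,X,X)$, we obtain the \emph{threefold randomized signature}
\begin{equation}\label{eq:rs3}
V_i(y)=\sum_{k=1}^3\sigma(A_{ik}y+b_{ik}).
\end{equation}
This is a neural system with $H=3nd$ in which the $C_i$ are fixed matrices of zeros and ones.

{\bf Problem Statement:} Fix the size of a neural system and draw its weights once. We ask which levels of $S(X)$ are determined by $\Phi_X$, and in particular whether $\Phi_X=\Phi_{X'}$ forces $S(X)=S(X')$ for all paths $X$ and $X'$.

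\section{Main Results}
\label{sec:main}

We begin with the scalar case, where suitable weights can be written down.

\begin{proposition}
\label{prop:scalar}
Let $a_{ik}$, for $1\le i\le d$ and $1\le k\le3$, be real numbers that are linearly independent over $\Q$, such as the logarithms of distinct primes. Let $b_{ik}\in\R$ be arbitrary, and consider
\[
dY_t=\sum_{i=1}^d\sum_{k=1}^3a_{ik}\,\sigma(a_{ik}Y_t+b_{ik})\,dX^i_t .
\]
If the flows of two paths $X$ and $X'$ agree at infinitely many points of $\R$, then $S(X)=S(X')$.
\end{proposition}

A statement of this kind cannot come from linear independence of the operators $V_{i_1}\cdots V_{i_m}$. By~\eqref{eq:riccati}, in any neural system such an operator has order at most $m$, and its coefficients are polynomials of degree at most $2m$ in the $H$ activations. The $d^m$ operators of level $m$ therefore span a space of dimension at most $\binom{m+n}{n}\binom{2m+H}{H}$, which is polynomial in $m$. The remaining coordinates are determined only because signatures of paths form a very special subset of all tensor series.

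The same conclusion holds for random weights in every dimension.

\begin{theorem}
\label{thm:main}
Let $n,d\ge1$ and fix a line $\Lambda\subset\R^n$. Consider either
\begin{enumerate}[\rm(a)]
\item the threefold randomized signature~\eqref{eq:rs3}, with weights $(A_{ik})$, or
\item the neural system~\eqref{eq:neural} with $H\ge3nd$, with weights $(A,C_1,\dots,C_d)$.
\end{enumerate}
There is a Lebesgue null set of weights outside of which, for every bias and all paths $X,X'$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $S(X)=S(X')$;
\item $\Phi_X=\Phi_{X'}$;
\item $\Phi_X$ and $\Phi_{X'}$ agree at infinitely many points of $\Lambda$.
\end{enumerate}
\end{theorem}

The null set does not depend on the paths. Hence the conclusion holds with probability one for Gaussian weights, or for any law with a density. In practice only finitely many initial states are used, and for these we have the following.

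\begin{corollary}
\label{cor:finite}
Fix a system for which the conclusion of Theorem~\ref{thm:main} holds.
\begin{enumerate}[\rm(1)]
\item Let $y_1,y_2,\dots$ be distinct points of $\Lambda$, and let $\mathcal K_L$ be the set of $L$-Lipschitz paths with the uniform topology. Every continuous function on $\mathcal K_L$ that depends only on the signature is a uniform limit of polynomials in the coordinates of $\Phi_X(y_1),\Phi_X(y_2),\dots$. This includes every signature coordinate.
\item For each $m$ and almost every choice of $2md+1$ initial states in $\R^n$, the corresponding terminal states determine the signature among all piecewise linear paths with at most $m$ segments.
\end{enumerate}
\end{corollary}

\subsection{Matrix Developments and Independent Draws}

For square matrices $M=(M_1,\dots,M_d)$, the \emph{development} $\Gamma_X(M)$ is the value at time one of the solution of
\begin{equation}\label{eq:dev}
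d\Gamma_t=\sum_{i=1}^dM_i\Gamma_t\,dX^i_t,\qquad\Gamma_0=\mathrm{Id}.
\end{equation}
It is an entire function of $M$. We write $\slc$ for the space of complex $2\times2$ matrices with trace zero.

\begin{theorem}
\label{thm:sl2}
If two paths satisfy $\Gamma_X(M)=\Gamma_{X'}(M)$ for all $M\in\slc^d$, then $S(X)=S(X')$.
\end{theorem}

By analyticity, it is enough to test real traceless matrices, or skew-Hermitian traceless ones. For $d\ge2$ the size two is optimal, because a $1\times1$ development depends only on $X_1$. Theorem~\ref{thm:sl2} has the following consequence for the model~\eqref{eq:rs}, with no repeated channels and only one initial state.

\begin{theorem}
\label{thm:draws}
Let $\sigma:\R\to\R$ be any Lipschitz real-analytic function with a simple zero, for example $\tanh$. Consider~\eqref{eq:rs} with $n\ge2$ and a fixed initial state $y_0$, and draw $\omega=(A_i,b_i)_{i\le d}$ from a law with a density.
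\begin{enumerate}[\rm(1)]
\item If $S(X)\ne S(X')$, then $\Phi^\omega_X(y_0)\ne\Phi^\omega_{X'}(y_0)$ almost surely.
\item Let $\omega_1,\omega_2,\dots$ be independent draws. Almost surely, for all paths $X,X'$, the equalities $\Phi^{\omega_j}_X(y_0)=\Phi^{\omega_j}_{X'}(y_0)$ for all $j$ imply $S(X)=S(X')$.
\end{enumerate}
\end{theorem}

These results concern identifiability, and we claim no rate of approximation or stability estimate. We also do not know whether the number three in Theorem~\ref{thm:main} can be lowered to one, that is, whether a single draw of~\eqref{eq:rs} without repeated channels works for all paths at once.

\section{Proof of main results}
\label{sec:proofs}

\subsection{Mathematical Preliminaries}

Throughout, $\langle\cdot,\cdot\rangle$ is the standard bilinear pairing and $|\cdot|$ is the Euclidean norm, also for matrices. For a compactly supported distribution $\mu$ on $\R^N$, put
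\[
\widehat\mu(Z):=\mu\big(e^{\langle\cdot,Z\rangle}\big)\quad(Z\in\C^N),
\qquad
h_\mu(B):=\sup_{\xi\in\supp\mu}\langle\xi,B\rangle\quad(B\in\R^N),
\]
with $h_0=-\infty$. The transform $\widehat\mu$ determines $\mu$. We use the Paley--Wiener--Schwartz theorem and the Titchmarsh--Lions theorem in the following form~\cite[Theorems~7.3.1 and~4.3.3]{Hor}.

\begin{theorem}
\label{thm:pw}
Let $\mu,\mu'$ be compactly supported distributions on $\R^N$.
\begin{enumerate}[\rm(1)]
\item There are constants $K,k$ such that $|\widehat\mu(Z)|\le K(1+|Z|)^ke^{h_\mu(\re Z)}$ on $\C^N$.
\item Every entire function $f$ with $|f(Z)|\le e^{L|\re Z|}$ is the transform of a distribution supported in the closed ball of radius $L$ about the origin.
\item We have $\widehat{\mu*\mu'}=\widehat\mu\,\widehat{\mu'}$ and $h_{\mu*\mu'}=h_\mu+h_{\mu'}$.
\end{enumerate}
\end{theorem}

The next result says that tree-like paths have trivial signature~\cite{HL}. Its hypothesis means that $X$ factors through the loop in the real tree coded by $\eta$~\cite[Theorem~2.1]{DLG}, so that~\cite[Theorem~1.1]{BGLY} applies.

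\begin{theorem}
\label{thm:tree}
Let $X$ be a path, and let $\eta:[0,1]\to[0,\infty)$ be continuous with $\eta(0)=\eta(1)=0$. Suppose that $X_s=X_t$ whenever $s\le t$ and $\eta(s)=\eta(t)=\min_{[s,t]}\eta$. Then $S(X)$ is trivial.
\end{theorem}

For Corollary~\ref{cor:finite} we need a theorem of Sontag~\cite[Theorem~1]{Son}.

\begin{theorem}
\label{thm:sontag}
Let $f:\R^r\times\R^k\to\R$ be real-analytic. For almost every $(\lambda_1,\dots,\lambda_{2r+1})\in(\R^k)^{2r+1}$ and all $x,x'\in\R^r$, the equalities $f(x,\lambda_j)=f(x',\lambda_j)$ for all $j$ imply $f(x,\cdot)=f(x',\cdot)$.
\end{theorem}

We also record two standard facts, with proofs.

\begin{lemma}
\label{lem:projection}
For every Lipschitz path $X$ there is $B\in\R^{3\times d}$ such that $B(X_t-X_s)=0$ only if $X_t=X_s$.
\end{lemma}

\begin{proof}
Let $X$ be $L$-Lipschitz and let $B$ have independent standard Gaussian entries. Fix $\delta,K>0$, and consider the event that $|B|\le K$ and $B(X_t-X_s)=0$ for some $s,t$ with $|X_t-X_s|\ge\delta$. For large $m$, this event gives $s',t'\in\{0,\frac1m,\dots,1\}$ with $|X_{t'}-X_{s'}|\ge\delta/2$ and $|B(X_{t'}-X_{s'})|\le2KL/m$. For each pair $(s',t')$ this has probability $O(m^{-3})$, and there are $(m+1)^2$ pairs. So the event has probability zero. Take the union over rational $\delta$ and $K$.
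\end{proof}

\begin{lemma}
\label{lem:proper}
Let $J:\C^N\to\C^N$ be a polynomial map with $\deg J_j\le d_j$, where $d_j\ge1$. Suppose that the homogeneous parts of degree $d_j$ of the $J_j$ have no common zero other than the origin. Then $J$ is surjective, and there is $K$ such that
\[
|\tau|\le K\Big(1+\max_j|J_j(\tau)|^{1/d_j}\Big)\qquad\text{for all }\tau\in\C^N.
\]
\end{lemma}

\begin{proof}
For any $w\in\C^N$, the $N$ homogenized equations $J_j=w_j$ have a solution in projective $N$-space. By hypothesis it does not lie at infinity, so $J$ is surjective. By compactness of the unit sphere, there is $c>0$ such that for every $\tau$ and some $j$ the top part of $J_j$ has modulus at least $c|\tau|^{d_j}$ at $\tau$. The other terms of $J_j$ are $O(|\tau|^{d_j-1})$ as $|\tau|\to\infty$, which gives the bound.
\end{proof}

\subsection{Main proofs}

We first treat developments, since the other results depend on them. Studying a path through its hyperbolic development at large scale is an idea of Hambly and Lyons~\cite{HL}, and the passage from a valuation to a tree for $\mathrm{SL}_2$ is classical~\cite{MS}. The additional step is Sublemma~\ref{sub:lower}, which shows that the tree cannot collapse, whatever the regularity of the path.

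\begin{proof}[Proof of Theorem~\ref{thm:sl2}]
Replacing $X$ by $X*\overleftarrow{X'}$, we may assume that $X$ is $L$-Lipschitz and that $\Gamma_X(M)=\mathrm{Id}$ for all $M\in\slc^d$. We must show that $S(X)$ is trivial.

For $z\in\C^3$, let
\[
\pi(z):=\begin{pmatrix}z_3&z_1-\sqrt{-1}\,z_2\\ z_1+\sqrt{-1}\,z_2&-z_3\end{pmatrix}\in\slc .
\]
For real $z$ this matrix is Hermitian with eigenvalues $\pm|z|$, and for all $z,z'$,
\begin{equation}\label{eq:clifford}
\pi(z)\pi(z')+\pi(z')\pi(z)=2\langle z,z'\rangle\,\mathrm{Id}.
\end{equation}
For $Z\in\C^{3\times d}$, let $\Gamma_t(Z)$ solve $\dot\Gamma_t=\pi(Z\dot X_t)\Gamma_t$ with $\Gamma_0=\mathrm{Id}$, and set $\Gamma_{s,t}:=\Gamma_t\Gamma_s^{-1}$. These matrices are entire in $Z$ and have determinant one, and $\Gamma_1\equiv\mathrm{Id}$ by assumption. Note that $\Gamma_{t,s}=\Gamma_{s,t}^{-1}$ has the same entries as $\Gamma_{s,t}$, up to sign and position.

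The Hermitian part of $\pi(Z\dot X_t)$ is $\pi((\re Z)\dot X_t)$. Hence every solution of $\dot v=\pi(Z\dot X_t)v$ in $\C^2$ satisfies $\frac{d}{dt}|v|^2\le2L|\re Z|\,|v|^2$, and every entry of $\Gamma_{s,t}(Z)$ has modulus at most $e^{L|t-s||\re Z|}$. By Theorem~\ref{thm:pw}(2), each entry is the transform of a distribution on $\R^{3\times d}$ supported in the ball of radius $L|t-s|$.

Fix $B$ as in Lemma~\ref{lem:projection}. On the ring of transforms of compactly supported distributions, define $\nu(\widehat\mu):=h_\mu(B)$. Nonzero constants have $\nu=0$, and by Theorem~\ref{thm:pw}(3),
\begin{equation}\label{eq:valuation}
\nu(fg)=\nu(f)+\nu(g),\qquad \nu(f+g)\le\max\{\nu(f),\nu(g)\}.
\end{equation}
For a vector or matrix, let $\nu$ be the maximum over its entries. Put
\[
D(s,t):=\nu(\Gamma_{s,t}),\qquad \eta(t):=D(0,t)=\nu(\Gamma_t).
\]
Then $D$ is symmetric. It is nonnegative because $0=\nu(\det\Gamma_{s,t})\le2D(s,t)$, and it satisfies the triangle inequality because $\Gamma_{s,t}=\Gamma_{u,t}\Gamma_{s,u}$. The bound on supports gives
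\begin{equation}\label{eq:Dupper}
D(s,t)\le L|B|\,|t-s|.
\end{equation}
Thus $\eta$ is continuous and nonnegative, and $\eta(0)=\eta(1)=0$.

\begin{sublemma}\label{sub:lower}
For all $s\le t$, we have $D(s,t)\ge|B(X_t-X_s)|$.
\end{sublemma}

\noindent{\bf Proof of Sublemma.}
Choose a unit vector $e\in\R^3$ with $\langle e,B(X_t-X_s)\rangle=|B(X_t-X_s)|$, and let $R:=2ee^\top-\mathrm{Id}$. Left multiplication by $R$ is a symmetric orthogonal map of $\R^{3\times d}$. By~\eqref{eq:clifford}, $\pi(e)^2=\mathrm{Id}$ and $\pi(e)\pi(z)\pi(e)=\pi(Rz)$. Therefore
\[
\Gamma_{s,t}(RZ)=\pi(e)\,\Gamma_{s,t}(Z)\,\pi(e).
\]
Write $\Gamma_{s,t}=\widehat\mu$ for a matrix $\mu$ of distributions, and let $\Sigma$ be the union of the supports of its entries. The last identity says that the image of $\mu$ under $R$ is $\pi(e)\mu\,\pi(e)$. Multiplication by constant invertible matrices does not change the union of the supports, so $R\Sigma=\Sigma$.

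The function $h(\cdot):=\max_{\xi\in\Sigma}\langle\xi,\cdot\rangle$ is thus convex and $R$-invariant, and $h(B)=D(s,t)$. For $B':=\frac12(B+RB)=ee^\top B$, it follows that $h(B')\le D(s,t)$. On the other hand, the matrices $\pi(B'\dot X_u)=\langle e,B\dot X_u\rangle\pi(e)$ commute with each other, so for $r>0$,
\[
\Gamma_{s,t}(rB')=\exp\big(r\,|B(X_t-X_s)|\,\pi(e)\big).
\]
This matrix has operator norm $e^{r|B(X_t-X_s)|}$. Letting $r\to\infty$ in Theorem~\ref{thm:pw}(1) gives $h(B')\ge|B(X_t-X_s)|$, as required.\hfill$\bullet$

It remains to bound $D$ in terms of $\eta$. For row vectors $p,q$ of length two, write $[p,q]:=p_1q_2-p_2q_1$. Since $\det\Gamma_s=1$, the entries of $\Gamma_t\Gamma_s^{-1}$ are, up to sign, the four functions $[p,q]$ with $p$ a row of $\Gamma_s$ and $q$ a row of $\Gamma_t$. If $w$ is a row of $\Gamma_u$, Cramer's rule gives
\[
[p,q]\,w=[p,w]\,q+[w,q]\,p .
\]
Apply~\eqref{eq:valuation} and maximize over the rows $p,q,w$. The result is
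\[
D(s,t)+\eta(u)\le\max\{D(s,u)+\eta(t),\ D(u,t)+\eta(s)\}.
\]
In terms of $\rho(s,t):=\eta(s)+\eta(t)-D(s,t)$, this reads $\rho(s,t)\ge\min\{\rho(s,u),\rho(u,t)\}$. For a partition $s=t_0<\dots<t_m=t$ of mesh $\delta$, iteration and~\eqref{eq:Dupper} yield
\[
\rho(s,t)\ge\min_j\rho(t_j,t_{j+1})\ge2\min_{[s,t]}\eta-L|B|\delta .
\]
Letting $\delta\to0$ and using the Sublemma, we obtain
\[
|B(X_t-X_s)|\le D(s,t)\le\eta(s)+\eta(t)-2\min_{[s,t]}\eta .
\]
When the right side vanishes, the choice of $B$ gives $X_s=X_t$. By Theorem~\ref{thm:tree}, $S(X)$ is trivial.
\end{proof}

We turn to neural systems. The Riccati equation allows the activations to be adjoined as new variables obeying polynomial differential equations, as in the Pfaffian descriptions of networks in~\cite{KM,Gha}.

For $u\in\C$, let $\sigma_u$ be the local holomorphic solution of~\eqref{eq:riccati} with $\sigma_u(0)=u$. Since $|P(u)|\le(1+|u|)^2$, it exists for $|z|<1/(1+|u|)$, and
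\begin{equation}\label{eq:sigmabound}
1+|\sigma_u(z)|\le2(1+|u|)\qquad\text{for } |z|\le\frac1{2(1+|u|)}.
\end{equation}
For $\tau\in\C^H$, let $\sigma_\tau$ act as $\sigma_{\tau_k}$ in coordinate $k$, and define
\[
V_i^\tau(y):=C_i\,\sigma_\tau(Ay)
\]
for $y$ near $0$ in $\C^n$. The choice $\tau=\sigma(b)$ gives the original vector fields, which are defined on all of $\R^n$.

Consider the polynomial system
\begin{equation}\label{eq:lift}
dT^k_t=P(T^k_t)\sum_{i=1}^d(AC_iT_t)_k\,dX^i_t,\qquad k=1,\dots,H,
\end{equation}
in which no bias appears. Let $\Omega_X\subset\C^H$ be the open set of initial values for which the solution exists on $[0,1]$, and define the holomorphic map
\[
G_X:\Omega_X\to\C^n,\qquad G_X(T_0):=\sum_{i=1}^d\int_0^1C_iT_t\,dX^i_t .
\]
If $Y$ solves~\eqref{eq:cde} on $[0,1]$ with the vector fields $V_i^\tau$, then $T=\sigma_\tau(AY)$ solves~\eqref{eq:lift}. Consequently
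\begin{equation}\label{eq:increment}
\sigma_\tau(AY_0)\in\Omega_X\qquad\text{and}\qquad Y_1-Y_0=G_X\big(\sigma_\tau(AY_0)\big).
\end{equation}
The set $\Omega_X$ contains the closed cube $\mathcal Q:=\overline I^{\,H}$, because a coordinate of a real solution cannot cross a root of $P$. It also contains the subspace
\[
E:=\{\tau\in\C^H:\ C_i\tau=0\text{ for all }i\},
\]
whose points are equilibria. Both sets contain $0$, so $\mathcal Q\cup E$ is connected.

The next lemma shows that the flow for one bias determines $G_X$ near this whole set. It uses an exponential expansion of saturated neurons, a device familiar from the identifiability of feedforward networks~\cite{Sus}.

\begin{lemma}
\label{lem:bias}
Let $\Lambda=y_0+\R v$, and suppose that the entries of $Av$ are linearly independent over $\Q$. If $\Phi_X$ and $\Phi_{X'}$ agree at infinitely many points of $\Lambda$, then $G_X=G_{X'}$ on the connected component of $\Omega_X\cap\Omega_{X'}$ containing $\mathcal Q\cup E$. In particular, $\Phi_X=\Phi_{X'}$.
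\end{lemma}

\begin{proof}
Put $G:=G_X-G_{X'}$. By~\eqref{eq:increment}, the real-analytic function
\[
\varphi(s):=G\big(\sigma(sAv+Ay_0+b)\big)
\]
has infinitely many real zeros. Either it vanishes identically or its zeros have no finite accumulation point, and in both cases they are unbounded. Replacing $v$ by $-v$ if necessary, we may assume that $\varphi$ vanishes along a sequence tending to $+\infty$.

The activation is a nonconstant M\"obius function of $e^{\kappa z}$, with $\kappa=2$ or $\kappa=1$. Let $\lambda_k:=\kappa|(Av)_k|>0$. The $k$th coordinate of $\sigma(sAv+Ay_0+b)$ equals $m_k(e^{-\lambda_ks})$, where $m_k$ is a M\"obius map and $m_k(0)$ is an endpoint of $I$. Thus $m=(m_1,\dots,m_H)$ maps a neighborhood of $0$ biholomorphically onto a neighborhood of a corner of $\mathcal Q$. Expanding $G(m(w))=\sum_\alpha g_\alpha w^\alpha$ gives, for large $s$, the absolutely convergent series
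\[
\varphi(s)=\sum_{\alpha\in\mathbb Z_{\ge0}^H}g_\alpha e^{-\langle\alpha,\lambda\rangle s}.
\]
The exponents $\langle\alpha,\lambda\rangle$ are distinct by rational independence, and only finitely many lie below any given bound. Suppose some $g_\alpha$ is nonzero, and take the one with the least exponent. By dominated convergence, $e^{\langle\alpha,\lambda\rangle s}\varphi(s)\to g_\alpha$ as $s\to\infty$, which is incompatible with the zeros of $\varphi$. So $G$ vanishes near the corner, and hence on the whole component. The last assertion follows from~\eqref{eq:increment}.
\end{proof}

We now give a deterministic condition for injectivity. Let $H\ge N:=3nd$, write $A=(a_{kj})$, and let $c_{ik}\in\R^n$ be the $k$th column of $C_i$. Consider the following $N$ homogeneous scalar equations in $\tau\in\C^N$, where $1\le i\le d$ and the sums run over $1\le k\le N$:
\begin{equation}\label{eq:forms}
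\begin{aligned}
&\sum_kc_{ik}\tau_k=\sum_kc_{ik}a_{k1}\tau_k^2=\sum_kc_{ik}a_{k2}\tau_k^2=0&&\text{if }n\ge2,\\
&\sum_kc_{ik}\tau_k=\sum_kc_{ik}a_{k1}\tau_k^2=\sum_kc_{ik}a_{k1}^2\tau_k^3=0&&\text{if }n=1.
\end{aligned}
\end{equation}

\begin{proposition}
\label{prop:criterion}
Let $\Lambda=y_0+\R v$. Suppose that the entries of $Av$ are linearly independent over $\Q$, and that $\tau=0$ is the only solution of~\eqref{eq:forms}. Then {\rm(iii)} implies {\rm(i)} in Theorem~\ref{thm:main}, for every bias.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bias}, (iii) gives $\Phi_X=\Phi_{X'}$. Replace $X$ by $X*\overleftarrow{X'}$, so that $\Phi_X$ is the identity. Applying the lemma to $X$ and the constant path, we find that $G_X=0$ on the component $\Omega$ of $\Omega_X$ that contains $E$. By Theorem~\ref{thm:sl2}, it suffices to prove that $\Gamma_X(M)=\mathrm{Id}$ for all $M\in\slc^d$.

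Regard $\C^N$ as a subspace of $\C^H$ by appending zeros. By~\eqref{eq:riccati},
\begin{gather*}
V_i^\tau(0)=\sum_{k=1}^Hc_{ik}\tau_k,\qquad
\partial_jV_i^\tau(0)=\sum_{k=1}^Hc_{ik}a_{kj}P(\tau_k),\\
\partial_1^2V_i^\tau(0)=\sum_{k=1}^Hc_{ik}a_{k1}^2P(\tau_k)P'(\tau_k).
\end{gather*}
Define $J:\C^N\to\C^N$ by
\[
J(\tau):=
\begin{cases}
\big(V_i^\tau(0),\ \partial_1V_i^\tau(0),\ \partial_2V_i^\tau(0)\big)_{i\le d}&\text{if }n\ge2,\\[2pt]
\big(V_i^\tau(0),\ \partial_1V_i^\tau(0),\ \partial_1^2V_i^\tau(0)\big)_{i\le d}&\text{if }n=1.
\end{cases}
\]
Up to nonzero constants, the top homogeneous parts of $J$ are the forms in~\eqref{eq:forms}. Hence Lemma~\ref{lem:proper} applies.

\noindent\emph{Case $n\ge2$.}
Let $M\in\slc^d$. Since $J$ is surjective, there is $\tau$ such that, for each $i$, $V_i^\tau(0)=0$ and the first two columns of the Jacobian $DV_i^\tau(0)$ are those of $M_i$ padded with zeros. Then $\tau\in E\subset\Omega$. The origin is an equilibrium of the fields $V_i^\tau$, so their flow along $X$ is defined near it. For small $y$ we have $\sigma_\tau(Ay)\in\Omega$, and~\eqref{eq:increment} shows that this flow fixes $y$. Its derivative at the origin is therefore the identity. That derivative is the development of $X$ with the matrices $DV_i^\tau(0)$, which preserve $\C^2\times\{0\}$ and act there as the $M_i$. Thus $\Gamma_X(M)=\mathrm{Id}$.

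\noindent\emph{Case $n=1$.}
Here we obtain the projective action of $\slc$ as a scaling limit. Let $\ell:=\sum_i\int_0^1|\dot X^i_t|\,dt$ and $\delta:=1/(8\ell+8)$. Fix complex numbers $\alpha_i,\beta_i,\gamma_i$ of modulus at most $\delta$. By Lemma~\ref{lem:proper}, there is $w\in\C^N$ with $C_iw=\alpha_i$ for all $i$, and for each $\varepsilon\in(0,1)$ there is $\tau_\varepsilon$ with
\[
J(\tau_\varepsilon)=(0,\ \beta_i,\ 2\gamma_i/\varepsilon)_{i\le d},\qquad|\tau_\varepsilon|=O(\varepsilon^{-1/3}).
\]
Note that $\tau_\varepsilon\in E$. For $\theta\in[0,1]$ put $\tau:=\tau_\varepsilon+\theta\varepsilon w$. The three blocks of $J$ have degrees one, two and three, so, uniformly in $\theta$,
\[
V_i^\tau(0)=\theta\varepsilon\alpha_i,\qquad
(V_i^\tau)'(0)=\beta_i+O(\varepsilon^{2/3}),\qquad
(V_i^\tau)''(0)=\frac{2\gamma_i}{\varepsilon}+O(\varepsilon^{1/3}).
\]
The function $\sigma_u'''$ is a fixed polynomial of degree four in $\sigma_u$. By~\eqref{eq:sigmabound}, for small $\varepsilon$ the field $V_i^\tau$ is holomorphic on $|y|<2\varepsilon$, and its third derivative there is $O(\varepsilon^{-4/3})$. Taylor's theorem now gives
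\begin{equation}\label{eq:rescaled}
\varepsilon^{-1}V_i^\tau(\varepsilon\zeta)=\theta\alpha_i+\beta_i\zeta+\gamma_i\zeta^2+O(\varepsilon^{2/3}),
\end{equation}
uniformly for $|\zeta|\le1$ and $\theta\in[0,1]$.

Let $Y$ solve~\eqref{eq:cde} with the fields $V_i^\tau$ and $Y_0=0$. Then $Y/\varepsilon$ is driven by the fields~\eqref{eq:rescaled}, which for small $\varepsilon$ are bounded by $4\delta$ on the unit disc. Since $4\delta\ell\le\frac12$, the solution exists on $[0,1]$ and satisfies $|Y/\varepsilon|\le\frac12$. By~\eqref{eq:increment}, the whole segment $\{\tau_\varepsilon+\theta\varepsilon w:\theta\in[0,1]\}$ lies in $\Omega_X$. It starts in $E$, so it lies in $\Omega$, and~\eqref{eq:increment} gives $Y_1=0$.

Take $\theta=1$ and let $\varepsilon\to0$. By~\eqref{eq:rescaled} and Gronwall's inequality, $Y/\varepsilon$ converges uniformly to the solution of
\[
d\zeta_t=\sum_{i=1}^d\big(\alpha_i+\beta_i\zeta_t+\gamma_i\zeta_t^2\big)\,dX^i_t,\qquad\zeta_0=0.
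\]
Hence $\zeta_1=0$. Set
\[
M_i:=\begin{pmatrix}\beta_i/2&\alpha_i\\-\gamma_i&-\beta_i/2\end{pmatrix},
\qquad
q_t:=\exp\Big(-\sum_i\int_0^t\big(\gamma_i\zeta_s+\tfrac12\beta_i\big)\,dX^i_s\Big).
\]
Differentiation shows that $q_t(\zeta_t,1)^\top$ is the second column of the solution of~\eqref{eq:dev}. So the upper right entry of $\Gamma_X(M)$ vanishes. This holds for all $M$ near $0$ in $\slc^d$, and therefore for all $M\in\slc^d$. In other words, $(0,1)^\top$ is always an eigenvector of $\Gamma_X(M)$. Since $\Gamma_X(UMU^{-1})=U\Gamma_X(M)U^{-1}$ for every invertible $U$, every nonzero vector is an eigenvector. As the determinant is one, $\Gamma_X(M)=\pm\mathrm{Id}$, and continuity from $M=0$ gives $\Gamma_X(M)=\mathrm{Id}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
Index the hidden units by $(i,k)$ and put $u_{ik}:=a_{ik}\tau_{ik}$. For each $i$, the equations~\eqref{eq:forms} say that the first three power sums of $u_{i1},u_{i2},u_{i3}$ vanish. By Newton's identities all $u_{ik}$ are zero, so $\tau=0$. Apply Proposition~\ref{prop:criterion} with $v=1$.
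\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $r\mapsto\Phi_{rX}(y)$ is real-analytic on $\R$. Its Taylor coefficient of order $m\ge1$ at $r=0$ is
\[
\sum_{i_1,\dots,i_m}S^{i_1\dots i_m}(X)\,(V_{i_1}\cdots V_{i_m}\mathrm{id})(y).
\]
Hence (i) implies (ii) for all weights, and clearly (ii) implies (iii). It remains to verify the two hypotheses of Proposition~\ref{prop:criterion} for almost all weights.

Rational independence of the entries of $Av$ fails only on a countable union of hyperplanes. The system~\eqref{eq:forms} has a nonzero solution exactly when its resultant vanishes~\cite[Chapter~3]{CLO}. The resultant is a polynomial in the weights, so it is enough to find one choice of weights for which the only solution is $\tau=0$.

In case (a), the system splits into $nd$ groups, one for each channel and state coordinate. Each group involves three hidden units of its own, with output weights equal to one. Call their variables $\tau_1,\tau_2,\tau_3$. If $n=1$, give all three units input weight one. The equations then say that the first three power sums vanish, so $\tau_1=\tau_2=\tau_3=0$. If $n\ge2$, give them the input weight vectors $e_1$, $e_2$ and $0$. The equations become $\tau_1+\tau_2+\tau_3=\tau_1^2=\tau_2^2=0$, with the same conclusion. In case (b), use this same choice for the first $3nd$ hidden units.
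\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
(1) The space $\mathcal K_L$ is compact, and the maps $X\mapsto\Phi_X(y_j)$ and the signature coordinates are continuous on it~\cite[Chapters~3 and~7]{FV}. By the Stone--Weierstrass theorem, the closed unital algebra generated by the coordinates of the $\Phi_X(y_j)$ contains every continuous function that is constant on their common level sets. By Theorem~\ref{thm:main}, these are the level sets of the signature.

(2) Let $X(x)$ be the piecewise linear path with increments $x\in(\R^d)^m$, zero increments being allowed. The function $f(x,(u,y)):=\langle u,\Phi_{X(x)}(y)\rangle$ is real-analytic on $\R^{md}\times\R^{2n}$. By Theorem~\ref{thm:sontag} and Fubini's theorem, for almost every $(y_1,\dots,y_{2md+1})$, two such flows that agree at every $y_j$ agree everywhere. Theorem~\ref{thm:main} then gives equality of the signatures.
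\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:draws}]
The function $\Delta(\omega):=\Phi^\omega_X(y_0)-\Phi^\omega_{X'}(y_0)$ is real-analytic in $\omega$. Suppose that it vanishes on a set of positive Lebesgue measure, so that it vanishes identically. Starting from $y$ instead of $y_0$ has the same effect on the increment $Y_1-Y_0$ as replacing each $b_i$ by $b_i+A_i(y-y_0)$. Hence $\Phi^\omega_X=\Phi^\omega_{X'}$ for every $\omega$.

Let $z_0$ be a simple zero of $\sigma$, and take all entries of all the $b_i$ equal to $z_0$. The origin is then an equilibrium. Differentiating the two flows there shows that $X$ and $X'$ have the same development with the matrices $\sigma'(z_0)A_i$, which are arbitrary real $n\times n$ matrices. Restricting to a $2\times2$ block and continuing analytically, we get $\Gamma_X=\Gamma_{X'}$ on $\slc^d$. Theorem~\ref{thm:sl2} gives $S(X)=S(X')$, which proves (1).

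For (2), the sequence $(\omega_j)$ is almost surely dense in the support of its law, and this support has positive Lebesgue measure. On that event, for any paths $X,X'$, if $\Delta$ vanishes at every $\omega_j$ then it vanishes on the support. The preceding argument gives $S(X)=S(X')$.
\end{proof}

\end{document}
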